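\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\nalg}{n_{\mathrm{ALG}}}
\newcommand{\savg}{\sigma_{\mathrm{avg}}^2}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\var}{Var}

\title{Leaving One Column Out: A Short Proof of the Lasso Threshold for Mixed-Quality Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaabouni and Gamarnik showed that, for a Gaussian design and noise of two different variances, signed support recovery by the Lasso has a sharp threshold at $2s\log(p-s)+s+1$ samples. We give a short, self-contained proof of both directions. Earlier proofs analyze separately the exclusion of the inactive coordinates and the signs of the active ones. We leave out one column at a time, and both follow from the same Gaussian union bound. Failure below the threshold comes from the Cauchy--Schwarz inequality. The proof uses no Wishart or Haar moments, no singular value estimates and no concentration of measure. It also needs weaker hypotheses: the noise may be any square-integrable vector independent of the design, and the condition on the smallest signal entry is relaxed by a factor $\sqrt{s}$. For completeness, we derive the two information-theoretic theorems of the same paper in one computation.
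\end{abstract}

\section{Introduction}

\subsection{Overview and Previous Work}

\subsubsection{Sparse recovery}

In sparse recovery, an unknown signal $\beta^\star\in\R^p$ with $s$ non-zero entries is observed through
\begin{equation}\label{eq:model}
Y=X\beta^\star+Z,
\end{equation}
where the design $X\in\R^{n\times p}$ has i.i.d.\ $\calN(0,1)$ entries and the noise $Z$ is independent of $X$. The task is to locate the non-zero entries, and possibly their signs, from $(X,Y)$. The standard tractable estimator is the Lasso \citep{tib}. For i.i.d.\ Gaussian noise, \citet{w06,w09} proved that it passes from failure to success at the sample size
\[
\nalg\coloneqq 2s\log(p-s)+s+1 .
\]

Proofs of this kind of result start from the optimality conditions \citep{fuchs}, which leave a single candidate for a solution with the right signs. Two things must then be checked: that no inactive column is too correlated with the candidate's residual (\emph{dual feasibility}), and that the candidate does have the right signs (the \emph{sign condition}). The closest analyses are the following.
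\begin{itemize}[leftmargin=*]
\item \citet{w06} uses second moments of inverse Wishart matrices, together with the expectation and concentration of Gaussian maxima. The journal version \citep{w09} relies on singular value estimates and, for the sign condition, on concentration on the sphere.
\item \citet{dossal} prove sufficiency with the sharp constant for any noise of bounded Euclidean norm, and discuss the converse informally. Their treatment of dual feasibility is short and rests on an exact $\chi^2$ law. Their sign condition takes a separate analysis of a bias term and a noise term, again through singular values and concentration on the sphere.
\end{itemize}

\subsubsection{Mixed quality data}

\citet{jia} adapted Wainwright's method to a heteroscedastic model in which the noise variance depends on the design, without obtaining the sharp constant. \citet{cg} consider $n_1$ accurate and $n_2=n-n_1$ less accurate observations:
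\begin{equation}\label{eq:noise}
Z=\Sigma W,\qquad \Sigma=\operatorname{diag}(\sigma_1I_{n_1},\sigma_2I_{n_2}),\qquad W\sim\calN(0,I_n),\qquad 0<\sigma_1<\sigma_2 .
\end{equation}
A decoder is called \emph{informed} if it knows $\Sigma$, and \emph{agnostic} otherwise. Their Theorems 1 and 2 give sufficient conditions for recovery by exhaustive search in these two settings. Their Theorem 3 shows that the agnostic Lasso keeps the threshold $\nalg$. Its proof, which takes up most of their paper, follows \citet{w06} and handles $\Sigma$ through a QR decomposition and fourth moments of Haar orthogonal matrices.

\subsection{Our work}

Our main purpose is to give a simple proof of Theorem 3 of \citet{cg}. We treat their results in their original order.

\subsubsection{Sampling complexity of sparse recovery}

The agnostic and informed decoders are both weighted least-squares estimators, so one computation covers the two (Theorem~\ref{thm:it}). This is the Chernoff and union bound argument of \citet{cg} in condensed form, and we claim no new idea for it.

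\subsubsection{Algorithmic recovery}

Dual feasibility is the easier of the two conditions, because an inactive column is independent of the candidate's residual. Our proof of the Lasso threshold (Theorem~\ref{thm:lasso}) makes the sign condition a case of the same estimate. We test \emph{every} column, active or not, against the residual computed without it. For an inactive column, this test is dual feasibility. For an active column, passing it forces the error in that coordinate to be at most about twice the regularization parameter. One deterministic inequality bounds all these residuals at once, so a union bound over the $p$ columns proves sufficiency. For necessity, the Cauchy--Schwarz inequality gives a lower bound on the residual in which the noise does not appear.

Several ingredients are borrowed. The candidate, and the conditioning on the active columns, come from \citet{fuchs} and \citet{w09}. The $\chi^2$ law in Lemma~\ref{lem:dist} is classical \citep{muirhead}. Its use for dual feasibility, and the control of the noise through its norm alone, appear in \citet{dossal}. Indeed, the sufficiency half of the theorem of Chaabouni and Gamarnik can be deduced from Theorem 1 of \citet{dossal} by conditioning on $Z$. Removing a column is a familiar device in regression \citep{fw,elk}, and \citet{jm} use it for the debiased Lasso. What we add is the use of this device to reduce the sign condition to the dual feasibility estimate, which removes the random matrix analysis from the proof.

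\subsection{Contributions, Outline and Notations}

This paper provides:
\begin{enumerate}[leftmargin=*]
\item A proof of both sides of the Lasso threshold whose only probability estimates are the union bound, the inequalities of Markov and Chebyshev, and the tail of a scalar Gaussian.
\item With the same proof, a statement that allows general noise, smaller signal entries and, on the failure side, arbitrary regularization.
\end{enumerate}
Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:it} and~\ref{sec:alg} state and discuss the theorems, and Section~\ref{sec:concl} concludes. Complete proofs are in Appendices~\ref{app:it} and~\ref{app:lasso}, which can be read independently.

Our notation is as follows.
\begin{itemize}[leftmargin=*]
\item The rows of $X$ are $x_i$ and its columns are $X_j$. The columns indexed by $J\subseteq[p]$ form the matrix $X_J$.
\item $\|\cdot\|$ is the Euclidean norm, $\triangle$ is symmetric difference, and $h$ is the binary entropy in nats.
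\item Limits are taken as $p\to\infty$, and ``w.h.p.'' means with probability tending to $1$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

The signal in \eqref{eq:model} is deterministic, with support $S\coloneqq\supp(\beta^\star)$ of size $s\ge1$. The signal, the sample size and the law of the noise may all depend on $p$. The average noise level is
\[
\savg\coloneqq\frac1n\,\E\|Z\|^2 ,
\]
which equals $(n_1\sigma_1^2+n_2\sigma_2^2)/n$ under \eqref{eq:noise}. We use that a $\chi^2_m$ variable has mean $m$ and variance $2m$, and that for $N\sim\calN(0,1)$ with density $\varphi$ and $t\ge0$,
\begin{equation}\label{eq:tail}
\Pro(N>t)\ge\varphi(t+1),\qquad \Pro(|N|\ge t)\le 2e^{-t^2/2}.
\end{equation}
The first bound comes from integrating $\varphi$ over $[t,t+1]$, and the second is the Chernoff bound.

\section{Sampling complexity of sparse recovery}\label{sec:it}

Here the noise is given by \eqref{eq:noise}, the signal lies in $\calB_{p,s}\coloneqq\{\beta\in\{0,1\}^p:|\supp(\beta)|=s\}$, and $\delta\in(0,1)$ is an error tolerance. We define an estimator $\hat\beta$ and a coefficient $\alpha_1$ in each setting.
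\begin{itemize}[leftmargin=*]
\item \textbf{Agnostic setting.} $\hat\beta$ minimizes $\|Y-X\beta\|^2$ over $\calB_{p,s}$, and $\alpha_1\coloneqq\log\Big(1+\frac{\delta(2\sigma_2^2-\sigma_1^2)s}{2\sigma_2^4}\Big)$.
\item \textbf{Informed setting.} $\hat\beta$ minimizes $\|\Sigma^{-1}(Y-X\beta)\|^2$ over $\calB_{p,s}$, and $\alpha_1\coloneqq\log\Big(1+\frac{\delta s}{2\sigma_1^2}\Big)$.
\end{itemize}
In both, $\alpha_2\coloneqq\log\big(1+\delta s/(2\sigma_2^2)\big)$. The ratio $\alpha_1/\alpha_2$ is what \citet{cg} call the \emph{Price of Quality}. The next statement combines their Theorems 1 and 2.

\begin{theorem}[Sufficient conditions for support recovery]\label{thm:it}
Let $n^\star\coloneqq2s\log(p/s)$ if $s=o(p)$ and $s\to\infty$, and let $n^\star\coloneqq2h(\alpha)p$ if $s=\alpha p$ for a constant $\alpha\in(0,1)$. In either setting, if $\alpha_1n_1+\alpha_2n_2\ge(1+\varepsilon)n^\star$ for a constant $\varepsilon>0$, then
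\[
\Pro\big(|\supp(\hat\beta)\,\triangle\,S|<2\delta s\big)\ge1-\exp\{-(\varepsilon+o(1))\,n^\star/2\}\longrightarrow1 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:it}.
\end{proof}

\section{Algorithmic recovery}\label{sec:alg}

Now $\beta^\star$ is real-valued with $\min_{i\in S}|\beta_i^\star|\ge\rho>0$, where $\rho$ may depend on $p$. For $\lambda_p>0$, the Lasso is the program
\begin{equation}\label{eq:lasso}
\min_{\beta\in\R^p}\ \frac1{2n}\|Y-X\beta\|^2+\lambda_p\|\beta\|_1 .
\end{equation}
Let $\calR$ be the event that some minimizer $\hat\beta$ satisfies $\sign(\hat\beta)=\sign(\beta^\star)$, with the convention $\sign(0)=0$.

\begin{theorem}[Lasso threshold]\label{thm:lasso}
Let $s=o(p)$ and $n>s$. Let $Z$ be any random vector independent of $X$ with $\savg<\infty$, and fix $\varepsilon>0$.
\begin{enumerate}[leftmargin=*]
\item[i.] If $n<(1-\varepsilon)\nalg$, then $\Pro(\calR)\to0$ for every sequence $\lambda_p>0$.
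\item[ii.] If $n>(1+\varepsilon)\nalg$, and
\begin{equation}\label{eq:lambda}
\frac{\savg\log(p-s)}{n\lambda_p^2}\to0\qquad\text{and}\qquad 3\lambda_p\le\rho\ \text{ for all large }p,
\end{equation}
then $\Pro(\calR)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The complete proof is in Appendix~\ref{app:lasso}. Put $\tau=n\lambda_p$. For $J\subseteq S$, let $r^J$ be the residual obtained by solving the optimality equations on $J$, with the other coordinates held at their true values. Given $r^{S\setminus\{j\}}$, the variable $G_j=\inner{X_j}{r^{S\setminus\{j\}}}$ is a centered Gaussian. Recovery requires $|G_j|\le\tau$ for all $j\notin S$, and it follows w.h.p.\ from $|G_j|\le\tau$ for all $j\in[p]$. Up to factors $1+o(1)$, Cauchy--Schwarz gives $\|r^S\|^2\ge\tau^2s/n$, and completing a square gives $\|r^J\|^2\le\tau^2s/n+\|Z\|^2$ for all $J$. Under \eqref{eq:lambda} the last term is too small to matter. The largest of $p$ independent Gaussians of variance $\tau^2s/n$ crosses $\tau$ at $n\approx2s\log p$.
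\end{proof}

The noise enters the estimates only through $\|Z\|^2$. This explains why the two variances in \eqref{eq:noise} matter only through their average.

\begin{remark}[Comparison with the original statement]
Theorem 3 of \citet{cg} has the same sample size conditions and the same conclusions. It assumes the noise \eqref{eq:noise}, $s\to\infty$, $s=o(p)$ and $n_1,n_2=\omega(s)$, so that $n>s$ for large $p$. Its part i also assumes that $\savg/(n\lambda_p^2)$ has a limit in $[0,\infty]$. Its part ii assumes
\[
\lambda_p\to0,\qquad\frac{n\lambda_p^2}{\savg\log(p-s)}\to\infty,\qquad\frac1\rho\Big[\lambda_p\sqrt s+\sqrt{\savg\log (s)/n}\Big]\to0 ,
\]
and these conditions imply \eqref{eq:lambda}. Theorem~\ref{thm:lasso} therefore contains that theorem in full.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

For an independent Gaussian design, the Lasso threshold reduces to a bound on the length of a residual and the tail of a scalar Gaussian. Once each column is tested against the residual computed without it, active and inactive coordinates need the same estimate, and heterogeneous noise needs no additional argument.

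We have not treated correlated features, for which a column is no longer independent of that residual. Nor have we treated the informed Lasso proposed by \citet{cg}, whose rescaled design $\Sigma^{-1}X$ has independent but non-isotropic columns. Both are natural places to try the same reduction.

\appendix

\section{Proof of Theorem \ref{thm:it}}\label{app:it}

\begin{proof}
Each estimator minimizes $L(\beta)\coloneqq\sum_iw_i(Y_i-\inner{x_i}{\beta})^2$ over $\calB_{p,s}$, with $w_i=1/\sigma_2^2$ in the agnostic setting and $w_i=1/\var(Z_i)$ in the informed one. Put $c_i\coloneqq w_i(2-w_i\var(Z_i))>0$. In both settings, $\log(1+c_i\delta s/2)$ equals $\alpha_1$ for $i\le n_1$ and $\alpha_2$ for $i>n_1$.

Fix $\beta\in\calB_{p,s}$ with $k\coloneqq|\supp(\beta)\,\triangle\,S|\ge2\delta s$. The variables $g_i\coloneqq\inner{x_i}{\beta^\star-\beta}$ are i.i.d.\ $\calN(0,k)$ and independent of $Z$, and $L(\beta)-L(\beta^\star)=\sum_iw_i(g_i^2+2g_iZ_i)$. Apply Markov's inequality, and integrate first over $Z_i$ and then over $g_i$:
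\[
\Pro\big(L(\beta)\le L(\beta^\star)\big)
\le\prod_{i=1}^n\E\, e^{-w_i(g_i^2+2g_iZ_i)/4}
=\prod_{i=1}^n\E\, e^{-c_ig_i^2/8}
=\prod_{i=1}^n\Big(1+\frac{c_ik}4\Big)^{-1/2}.
\]
The right side is at most $e^{-(\alpha_1n_1+\alpha_2n_2)/2}\le e^{-(1+\varepsilon)n^\star/2}$. There are at most $\binom ps\le e^{p\,h(s/p)}=e^{(1+o(1))n^\star/2}$ such vectors $\beta$, and a union bound finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lasso}}\label{app:lasso}

Put $\tau\coloneqq n\lambda_p$ and $b\coloneqq\sign(\beta^\star_S)\in\{-1,1\}^S$, and take $p$ large throughout. Since $s=o(p)$,
\[
\log(p-s)=(1+o(1))\log p\qquad\text{and}\qquad\nalg=(2+o(1))\,s\log p .
\]
Since $n>s$, the columns of $X_S$ are almost surely linearly independent. Hence for each $J\subseteq S$ there is exactly one $u^J\in\R^S$ vanishing outside $J$ such that
\begin{equation}\label{eq:res}
r^J\coloneqq Z-X_Su^J\qquad\text{satisfies}\qquad\inner{X_i}{r^J}=\tau b_i\quad\text{for all }i\in J .
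\end{equation}
The vector $r^J$ is a function of $(X_J,Z)$. Therefore,
\begin{equation}\label{eq:gauss}
\text{given }(X_J,Z),\text{ the variables }\inner{X_j}{r^J},\ j\in[p]\setminus J,\text{ are i.i.d. }\calN(0,\|r^J\|^2).
\end{equation}

Write $u\coloneqq u^S$ and $r\coloneqq r^S$. By the subgradient condition, $\beta$ minimizes \eqref{eq:lasso} if and only if $\inner{X_j}{Y-X\beta}$ equals $\tau\sign(\beta_j)$ when $\beta_j\ne0$, and lies in $[-\tau,\tau]$ when $\beta_j=0$. If $\beta$ has the signs of $\beta^\star$, then $Y-X\beta=Z-X_S(\beta_S-\beta_S^\star)$, so the equalities say exactly that $\beta_S=\beta^\star_S+u$. Thus
\begin{equation}\label{eq:kkt}
\calR\quad\iff\quad\sign(\beta_S^\star+u)=b\quad\text{and}\quad\max_{j\notin S}|\inner{X_j}{r}|\le\tau .
\end{equation}

\subsection{Necessity}

\begin{proof}[Proof of part i]
The hypothesis forces $\varepsilon<1$. Let $t\coloneqq\sqrt{(2-\varepsilon)\log p}$ and $Q\coloneqq\|X_Sb\|^2/s\sim\chi^2_n$. By \eqref{eq:res} and Cauchy--Schwarz,
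\[
\tau s=\inner{X_Sb}{r}\le\sqrt{sQ}\,\|r\| .
\]
So $\tau/\|r\|\le t$ on the event $\{Q\le st^2\}$, which is determined by $X_S$. Since $n\le(2-\frac32\varepsilon)s\log p$, Chebyshev's inequality gives
\[
\Pro(Q>st^2)\le\frac{2n}{(\frac12\varepsilon s\log p)^2}\to0 .
\]
Finally, $\varphi(t+1)=p^{-1+\varepsilon/2+o(1)}$. By \eqref{eq:kkt}, \eqref{eq:gauss} and \eqref{eq:tail},
\[
\Pro(\calR)\le\Pro(Q>st^2)+\big(1-\varphi(t+1)\big)^{p-s}\le o(1)+\exp\big(-p^{\varepsilon/2+o(1)}\big)\to0 .\qedhere
\]
\end{proof}

\subsection{Sufficiency}

We need one fact about the design, proved in Section~\ref{app:dist}.

\begin{lemma}\label{lem:dist}
If $n/s\to\infty$, there are deterministic numbers $\kappa>0$ with $\kappa^2=(1-o(1))n$ such that, w.h.p.,
\begin{equation}\label{eq:kappa}
\|X_Sv\|\ge\kappa\max\Big\{\|v\|_\infty,\ \frac{|\inner bv|}{\sqrt s}\Big\}\qquad\text{for all }v\in\R^S .
\end{equation}
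\end{lemma}

\begin{proof}[Proof of part ii]
The lemma applies because $n>\nalg$.

\medskip\noindent\textbf{Step 1: all the residuals are short.}
Suppose that \eqref{eq:kappa} holds. Let $J\subseteq S$ and $w\coloneqq X_Su^J$. By \eqref{eq:res} and \eqref{eq:kappa}, $\inner{w}{r^J}=\tau\inner{b}{u^J}\ge-\tau\sqrt s\,\|w\|/\kappa$. Since $Z=r^J+w$,
\[
\|Z\|^2\ \ge\ \|r^J\|^2-\frac{2\tau\sqrt s}{\kappa}\|w\|+\|w\|^2\ \ge\ \|r^J\|^2-\frac{\tau^2s}{\kappa^2}.
\]
The sample size condition gives $\kappa^2/s\ge(2+2\varepsilon-o(1))\log p$, and \eqref{eq:lambda} gives $\E\|Z\|^2=o(\tau^2/\log p)$. By Markov's inequality, w.h.p.,
\begin{equation}\label{eq:short}
\max_{J\subseteq S}\|r^J\|^2\ \le\ \|Z\|^2+\frac{\tau^2s}{\kappa^2}\ \le\ M\coloneqq\frac{\tau^2}{(2+\varepsilon)\log p}.
\end{equation}

\medskip\noindent\textbf{Step 2: a union bound over all the columns.}
For $j\in[p]$, let $G_j\coloneqq\inner{X_j}{r^{S\setminus\{j\}}}$. By \eqref{eq:gauss} with $J=S\setminus\{j\}$, and by \eqref{eq:tail},
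\[
\Pro\big(|G_j|>\tau,\ \|r^{S\setminus\{j\}}\|^2\le M\big)\le2e^{-\tau^2/(2M)}=2p^{-1-\varepsilon/2}.
\]
Summing over $j$ and using \eqref{eq:short}, we get $\max_{j\in[p]}|G_j|\le\tau$ w.h.p. For $j\notin S$ we have $G_j=\inner{X_j}{r}$, so this gives the second condition in \eqref{eq:kkt}.

\medskip\noindent\textbf{Step 3: the same event gives the signs.}
Suppose that \eqref{eq:kappa} holds and $\max_j|G_j|\le\tau$. Let $i\in S$ and $v\coloneqq u-u^{S\setminus\{i\}}$, so that $v_i=u_i$. By \eqref{eq:res}, the vector $X_Sv=r^{S\setminus\{i\}}-r$ is orthogonal to $X_k$ for every $k\in S\setminus\{i\}$, and its inner product with $X_i$ is $G_i-\tau b_i$. Hence
\[
\kappa^2u_i^2\ \le\ \|X_Sv\|^2\ =\ \sum_{k\in S}v_k\inner{X_k}{X_Sv}\ =\ u_i(G_i-\tau b_i)\ \le\ 2\tau|u_i| .
\]
It follows that $\|u\|_\infty\le2\tau/\kappa^2=(2+o(1))\lambda_p<\rho$, which gives the first condition in \eqref{eq:kkt}.
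\end{proof}

\subsection{Proof of Lemma \ref{lem:dist}}\label{app:dist}

\begin{proof}
Let $m\coloneqq n-s+1$. For a deterministic unit vector $a\in\R^S$, define
\[
D(a)\coloneqq\min\{\|X_Sv\|:\inner av=1\}.
\]
By homogeneity, $\|X_Sv\|\ge D(a)\,|\inner av|$ for all $v$.

For a coordinate vector $e_i$, the number $D(e_i)$ is the distance from $X_i$ to the span of the other $s-1$ columns of $X_S$. Given those columns, it is the length of the projection of a standard Gaussian vector onto a fixed subspace of dimension $m$. So $D(e_i)^2\sim\chi^2_m$. For general $a$, choose an orthogonal matrix $O$ with $Oe_i=a$. Then $D(a)$ is $D(e_i)$ computed for $X_SO$, which has the same law as $X_S$. So $D(a)^2\sim\chi_m^2$ as well.

Set $\eta\coloneqq(s/m)^{1/4}\to0$ and $\kappa^2\coloneqq(1-\eta)m=(1-o(1))n$. By Chebyshev's inequality, the probability that $D(a)<\kappa$ for one of the vectors $a\in\{e_i:i\in S\}\cup\{b/\sqrt s\}$ is at most
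\[
(s+1)\,\frac{2}{\eta^2m}\le4\sqrt{s/m}\to0 .
\]
Outside this event, \eqref{eq:kappa} holds.
\end{proof}

\end{document}
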